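\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,array}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\MVar}{MVar}
\DeclareMathOperator{\EMVar}{EMVar}
\DeclareMathOperator{\AVar}{AVar}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Estimatable variation neural networks with arbitrarily small loss can miss Kuznetsov's rate for the Burgers equation}
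\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luk\'a\v{c}ov\'a-Medvi\v{d}ov\'a and Schneider proved that estimatable variation neural networks (EVNNs) converge to the entropy solution of a convex scalar conservation law if their loss and the mesh size $h$ tend to zero. The loss is built from finite volume residuals, a single entropy and a bound on the variation. We show that this theorem cannot be strengthened to Kuznetsov's rate $h^{1/2}$, nor to any rate $h^\alpha$ with $\alpha>1/3$. For the Burgers equation with the square entropy we construct one initial datum of bounded variation, a sequence of mesh sizes $h\to0$, and EVNNs with arbitrarily small loss whose $L^1$ error is at least $h^{1/3+o(1)}$. The example rests on piecewise constant weak solutions whose distant parts exchange entropy only in short bursts. Conversely, for the same equation and entropy and for data of bounded variation, we bound the error by $C\lambda^{1/4}|\log\lambda|^{1/2}$ when the sum $\lambda$ of $h$ and the loss is small. The optimal exponent therefore lies between $1/4$ and $1/3$. We do not determine it.
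\end{abstract}

{\bf Keywords:} neural network, total variation, convergence rate, single entropy condition, Burgers equation

{\bf MSC codes:} 65M15, 35L65, 68T07

\section{Introduction}

A neural network solver for a conservation law is trained by making a loss small, so it matters what a small loss guarantees. Luk\'a\v{c}ov\'a-Medvi\v{d}ov\'a and Schneider \cite{LS} introduced estimatable variation neural networks (EVNNs), which come with a computable upper bound $\EMVar$ on their variation. Their loss asks for conservation and for one entropy inequality on every cell of a space-time mesh of size $h$. It also penalizes errors in the data and values of $\EMVar$ above a threshold $R$. For strictly convex fluxes they proved that the networks converge in $L^1$ to the entropy solution if $h$ and the loss tend to zero \cite[Theorem 4.4]{LS}. The proof is by compactness and gives no rate.

The natural candidate is $h^{1/2}$. This is the classical rate for conservative approximations of bounded variation which satisfy cell inequalities for all Kruzhkov entropies. Moreover, for bounded weak solutions of a strictly convex law, one strictly convex entropy inequality implies all the others. We show that the candidate is nevertheless wrong, already for the equation and the entropy used in the experiments of \cite{LS}.

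\begin{theorem}[Informal]
Consider the periodic Burgers equation, the entropy $u^2/2$ and any threshold $R>0$.
\begin{enumerate}[(i)]
\item There are an initial datum of bounded variation and mesh sizes $h\to0$ such that, for each of these $h$, EVNNs with arbitrarily small loss can have an $L^1$ error of at least $h^{1/3+o(1)}$.
\item For every initial datum of bounded variation, the $L^1$ error of an EVNN is $O\big((h+\mathrm{loss})^{1/4}\big)$ up to a logarithmic factor, as $h+\mathrm{loss}\to0$.
\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{thm:slow} and \ref{thm:rate}. Part (i) is our main result. It concerns what the loss can certify, and makes no claim about the networks that a particular optimizer finds.

The idea is as follows. A train of $1/s$ rectangular pulses of height and width $s$ is a weak solution of bounded variation. Its distance from the entropy solution is of order $s$. Each upward jump produces entropy at a rate of order $s^3$, and the neighbouring downward jump dissipates the same amount. The loss detects this production and is of order $s^2$.

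However, an oscillation of amplitude $a$ on a cell face carries an amount $a^2h$ of entropy and no mass. A chain of such faces moves entropy from where it is dissipated to where it is produced, at a cost $a$ in variation. A steady supply needs $a^2h\approx s^4$ for each pulse. The total cost $a/s$ is then bounded only for $s\lesssim h^{1/2}$, and nothing is gained.

The cost is concave in the amount carried, as in branched transport \cite{Xia}, so it pays to move entropy in a few large deliveries. We modify each pulse so that its two sides exchange entropy only during a fraction of about $s$ of the time. A few chains can then serve all pulses in turn, which allows $s\approx h^{1/3}$. The modification creates new jumps, and these have to be treated in the same way on smaller scales.

The paper is organized as follows. The rest of this section reviews earlier error estimates. Section~\ref{sec:setting} fixes the loss and reduces the construction of networks to a construction of functions. Section~\ref{sec:weak} builds the modified pulses. Section~\ref{sec:application} contains the main results.

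\subsection{Error estimates and the single entropy condition}

Kuznetsov \cite{Kuz} proved the rate $h^{1/2}$ for monotone schemes with data of bounded variation, and \c{S}abac \cite{Sabac} showed that it is optimal. Bouchut and Perthame \cite{BP} formulated the underlying estimate for general approximate solutions. For neural networks, error bounds were obtained by De Ryck, Mishra and Molinaro \cite{DMM}, and by Cao, Li and Li \cite{CLL}, who reach the rate $h^{1/2}$ for certain piecewise smooth solutions. All these upper bounds use the whole family of Kruzhkov entropies.

Uniqueness under one entropy inequality is due to Panov \cite{Panov}. Other proofs were given by De Lellis, Otto and Westdickenberg \cite{DOW} and by Krupa and Vasseur \cite{KV}. Lamy and Otto \cite{LO} bounded the distance of an exact weak solution of the Burgers equation from the entropy solutions by a small power of its positive entropy production. Contreras Hip and Lamy \cite{CL} studied the stability of shocks in the same class. Giesselmann and Krupa \cite{GK} derived a posteriori estimates by the relative entropy method for a restricted class of data.

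Bressan and Guerra \cite[Section 4]{BG} considered approximate solutions of bounded variation whose residuals, for the equation and for one entropy, are $O(\varepsilon)$ against Lipschitz test functions. They obtained a modulus of convergence by compactness and suggested that it may be $\sqrt\varepsilon|\log\varepsilon|$. In that weak sense the unmodified pulse train above has residuals $O(s^3)$, so it already shows the exponent $1/3$. It says nothing about the loss of \cite{LS}, in which residuals of different cells cannot cancel. Our example has residual exactly zero on every cell before it is approximated by a network. We are not aware of an earlier example of this kind that converges more slowly than $h^{1/2}$.

\section{Functions of bounded M-variation and the loss}\label{sec:setting}

We work on $\Omega=[0,1]\times[0,4]$, with periodic boundary conditions in $x$, and consider
\[
\partial_tu+\partial_xF(u)=0,\qquad u(0,\cdot)=u_0\in BV,\qquad F(u)=S(u)=\frac{u^2}2,\quad Q(u)=\frac{u^3}3 .
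\]
Here $S$ is the entropy and $Q$ is its flux. The entropy solution $u$ satisfies $\|u\|_\infty\le\|u_0\|_\infty$, $\TV(u(t))\le\TV(u_0)$ and Oleinik's inequality
\begin{equation}\label{eq:oleinik}
u(t,x')-u(t,x)\le\frac{x'-x}{t}\qquad\text{for }x<x',\ t>0,
\end{equation}
see \cite{Dafermos}.

We recall the notions of \cite{LS}. The M-variation $\MVar(f)$ is the infimum of $\sum_i(\sup f_i-\inf f_i)$ over all finite decompositions $f=\sum_if_i$ on $\Omega$ in which each $f_i$ is nondecreasing in both components of $(\pm t,\pm x)$, for some choice of signs depending on $i$. By an EVNN we mean a network of type (A) with activation $\tanh$. This is a sum $\eta=\sum_i\eta_i$ of networks with nonnegative weights, each applied to one of the vectors $(\pm t,\pm x)$. Its estimated M-variation is
\[
\EMVar(\eta)=\sum_i\Big(\sup_\Omega\eta_i-\inf_\Omega\eta_i\Big)\ge\MVar(\eta).
\]

\begin{theorem}[{\cite[Theorem 3.6]{LS}}]\label{thm:universal}
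Let $f\in C(\Omega)$ have finite M-variation and let $\varepsilon>0$. There is an EVNN $\eta$ with three hidden layers such that $\|f-\eta\|_\infty\le\varepsilon$ and $\EMVar(\eta)\le\MVar(f)$.
\end{theorem}

Throughout, $1/h$ is an integer and $\Omega$ is divided into square cells $K$ of side $h$. For a bounded Borel function $f$ defined at every point of $\Omega$, set
\[
r_K(f)=\int_{\partial K}\big(f,F(f)\big)\cdot\mathbf n,\qquad e_K(f)=\int_{\partial K}\big(S(f),Q(f)\big)\cdot\mathbf n,
\]
where $\mathbf n$ is the outer normal in the $(t,x)$-plane. Put
\[
\res_h(f)=\sum_K|r_K(f)|+\sum_K\big(e_K(f)\big)_++\|f(0,\cdot)-u_0\|_{L^1}+\|f(\cdot,0)-f(\cdot,4)\|_{L^1}.
\]
For a fixed threshold $R>0$, the loss of an EVNN is
\begin{equation}\label{eq:loss}
\loss_h(\eta)=\res_h(\eta)+\big(\EMVar(\eta)-R\big)_+ .
\end{equation}
This is the loss of \cite[Section 4.1]{LS} with exact integrals and with no tolerance in the entropy terms. Both are discussed in Remark~\ref{rem:tolerance}.

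To bound the M-variation we use the classical variation of Arzel\`a, see \cite{CA}. Write $(t,x)\preceq(t',x')$ if $t\ge t'$ and $x\le x'$. Define
\[
\AVar(f)=\sup\sum_j|f(z_j)-f(z_{j-1})|,
\]
where the supremum is over all finite chains $z_0\preceq z_1\preceq\cdots$ in $\Omega$.

\begin{lemma}\label{lem:network}
Let $f$ be a Borel function on $\Omega$ with $\AVar(f)\le R$. Assume that $f$ is continuous outside finitely many segments, none of which is parallel to an axis. Then for every $\varepsilon>0$ there is an EVNN $\eta$ with three hidden layers such that
\[
\EMVar(\eta)\le R,\qquad\|\eta-f\|_{L^1(\Omega)}\le\varepsilon,\qquad\loss_h(\eta)\le\res_h(f)+\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $V(z)$ be the supremum above, restricted to chains ending at $z$. The functions $(V\pm f)/2$ are nondecreasing for $\preceq$. Their difference is $f$, and their oscillations add up to $V(0,4)-V(1,0)\le R$. Compose them with the nearest point projection onto $\Omega$, which preserves $\preceq$, and mollify. The differences are continuous, have M-variation at most $R$, and converge boundedly to $f$ at its points of continuity. Hence they converge in $L^1(\Omega)$ and in $L^1$ of every mesh line. Now apply Theorem~\ref{thm:universal}.
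\end{proof}

\section{Intermittent weak solutions}\label{sec:weak}

This section concerns exact weak solutions of $\partial_tw+\partial_y(w^2/2)=0$ and involves no mesh. The letters $c,C$ denote positive absolute constants. Partitions of intervals are understood up to endpoints.

\subsection{Fronts and patterns}

A \emph{front} over an open time interval $I$ is a segment $y=\gamma(t)$, $t\in I$, with a constant state $\bar w-b$ on its left, a constant state $\bar w+b$ on its right, and speed $\gamma'=\bar w$. We call $b\ne0$ its \emph{half jump}. A \emph{polygonal solution} is a function which is locally constant outside the closures of finitely many disjoint fronts. The list of fronts is part of the data, and a front may be cut into two at any time. By the Rankine--Hugoniot condition, a polygonal solution is a weak solution. Its entropy production is
\begin{equation}\label{eq:production}
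\partial_tS(w)+\partial_yQ(w)=\frac23\sum_{\text{fronts}}b^3\,\mathbf 1_I(t)\,\delta_{\gamma(t)} .
\end{equation}

Let $c_0\in(0,1/4]$ be an absolute constant, to be fixed in Lemma~\ref{lem:cascade}. The \emph{zone} of a front is the set
\[
\big\{(t,y):\ t\in I,\ |y-\gamma(t)|<c_0|b|\dist(t,\partial I)\big\}.
\]
A polygonal solution is \emph{separated} if its zones are pairwise disjoint. Cutting fronts preserves this property.

\begin{definition}[Pattern]
A \emph{pattern} is a separated polygonal solution $p$ on $[0,1]\times\R$ whose zones lie in $(0,1)\times(-1,1)$ and which equals $\sgn y$ for $t\in\{0,1\}$ and for $|y|\ge1$. Its \emph{profile} $\pi(t)$ is the sum of $b^3$ over the fronts present at time $t$.
\end{definition}

Patterns can be substituted for pieces of fronts. Consider a front of a separated solution and an interval $J=(t_0,t_0+\theta)\subset I$ with $\theta\le c_0\dist(J,\partial I)$. Put
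\[
\tau=\frac{t-t_0}{\theta},\qquad\xi=\frac{y-\gamma(t)}{|b|\theta}.
\]
The box $\{0<\tau<1,\ |\xi|<1\}$ lies in the zone of the front. To \emph{insert} $p$ over $J$ means to replace the solution in this box by
\[
\bar w+b\,p(\tau,\xi)\quad\text{if }b>0,\qquad\qquad\bar w+b\,p(1-\tau,\xi)\quad\text{if }b<0 .
\]
These transformations are symmetries of the equation. They multiply half jumps by $b$ and map zones to zones. Hence the result is again a separated polygonal solution. Over $J$, the term $b^3$ of the old front is replaced by terms with sum $b^3\pi(\tau)$ or $b^3\pi(1-\tau)$, respectively.

The intervals $J$ will come from a Whitney decomposition.

\begin{lemma}\label{lem:whitney}
Let $|I|\le1$ and $\sigma,\kappa\in(0,1]$. There is a partition of $I$, symmetric about its midpoint, into two \emph{end intervals} of length at most $2\sigma/\kappa$ and at most $C\kappa^{-1}\log(2/\sigma)$ \emph{periods} $J$ with $\sigma\le|J|=\kappa\dist(J,\partial I)$.
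\end{lemma}

\begin{proof}
Let $r_i=(1+\kappa)^{-i}|I|/2$, and let $i_0\ge0$ be the first index with $\kappa r_{i_0+1}<\sigma$. Cut $I$ at the distances $r_0,\dots,r_{i_0}$ from each endpoint.
\end{proof}

\subsection{Concentrating the entropy production of one front}

Let $a_*=(16^{1/3}-1)^{-1}\in(0,1)$, so that $(1+a_*)^3=16a_*^3$.

\begin{lemma}[Cascade]\label{lem:cascade}
If $c_0$ is small enough, then for $a\in\{0,a_*\}$ and every $\sigma\in(0,1]$ there is a pattern, with at most $7$ fronts at each time, such that the following holds.
\begin{enumerate}[(i)]
\item Two of its fronts, called outer fronts, are fronts over $(0,1)$ with half jump $(1+a)/2$.
\item The profile is constant on an interval of length at most $\sigma$ centered at $1/2$, called the window. Outside the window it equals $\frac14(1+a)^3-a^3$.
\item There is a partition of $(0,1)$ into at most $C\log(2/\sigma)$ stages such that each of the other fronts is a front over one stage. All fronts present during a stage $I$ satisfy $|b|^3(|I|+\sigma)\le C$.
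\end{enumerate}
\end{lemma}

\begin{proof}
Define $1=z_0<z_1<\cdots$ and the numbers $\tau_j,t_j^\pm$ by
\[
(z_{j+1}-z_j)(z_{j+1}+a)=(z_j-a)^2,\qquad\tau_j=\frac{(1+a)(1-a)^2}{(z_j+a)(z_j-a)^2},\qquad t_j^\pm=\frac{1\pm\tau_j}2 .
\]
For fixed $j$ write $X=z_j-a$, $Y=z_j+a$ and $d=z_{j+1}-z_j$. The recursion reads $d(Y+d)=X^2$. Since $X\le Y\le CX$, we have $c\le d/X\le(\sqrt5-1)/2$. Moreover $Y/(Y+d)=1-d^2/X^2$, and so
\begin{equation}\label{eq:ratio}
\frac{\tau_{j+1}}{\tau_j}=\frac{X^2Y}{(X+d)^2(Y+d)}=\frac{X-d}{X+d}.
\end{equation}
This ratio stays in a compact subset of $(0,1)$. Let $m\ge1$ be minimal with $\tau_m\le\sigma$. Then $m\le C\log(2/\sigma)$ and $\tau_m\ge c\sigma$. Also $z_j^3\tau_j\le C$ for all $j$.

Put $g_j(t)=\frac12(z_j-a)(t-t_j^-)$. The pattern is odd in $y$. For $y>0$ its states and fronts, listed from left to right, are as follows.
\[
\renewcommand{\arraystretch}{1.3}
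\begin{array}{l|l|l}
\text{stage}&\text{states}&\text{positions of the fronts}\\\hline
(0,t_m^-)&-a,\ 1&g_0(t)\\
(t_m^-,t_m^+)&z_m,\ -a,\ 1&g_m(t),\ g_0(t)\\
(t_{j+1}^+,t_j^+),\quad j=m-1,\dots,0\ &z_j,\ z_{j+1},\ -a,\ 1\ &\frac12(z_j+z_{j+1})(t-t_{j+1}^+),\ g_{j+1}(t),\ g_0(t)
\end{array}
\]
There is also a standing front at $y=0$, except in the first stage when $a=0$. Each speed is the mean of the adjacent states. The outer fronts are $y=\pm g_0(t)$, and the window is $(t_m^-,t_m^+)$. We call all other fronts inner fronts.

We check that the stages fit together. By \eqref{eq:ratio} and the recursion, the first two fronts of the last row reach at time $t_j^+$ the positions
\[
\tfrac14(X+Y+d)(\tau_j-\tau_{j+1})=\tfrac12X\tau_j,\qquad\tfrac14(X+d)(\tau_j+\tau_{j+1})=\tfrac12X\tau_j .
\]
Both equal $g_j(t_j^+)$. Thus the state $z_{j+1}$ disappears at time $t_j^+$, and for $j\ge1$ the two fronts merge into $g_j$. The left boundary $g(t)$ of the state $-a$ is therefore continuous on $[t_m^-,1]$. Its slope is at least $(z_1-a)/2$, and $g(1)=g_0(1)$. Hence
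\begin{equation}\label{eq:gap}
g_0(t)-g(t)\ge\tfrac12(z_1-1)(1-t).
\end{equation}
So the fronts are ordered as listed, and the solution equals $\sgn y$ at $t=0$ and $t=1$. Properties (i) and (iii) follow from the bounds on $m$, $\tau_m$ and $z_j^3\tau_j$.

For (ii), the outer fronts contribute $\frac14(1+a)^3$ to the profile. In the first stage the inner contribution is $-a^3$. In a stage of the last row it is
\[
z_j^3+\tfrac14\big(d^3-(Y+d)^3\big)=z_j^3-\tfrac14Y^3-\tfrac34Y\,d(Y+d)=z_j^3-\tfrac14Y^3-\tfrac34YX^2=-a^3 .
\]

It remains to check the zones. Consider a stage $I$ other than the first, and let $z$ be its largest state. All half jumps are at most $z$ in modulus. The speeds of neighbouring inner fronts differ by $(z_m-a)/2$ in the window, and by $(z_j+z_{j+1})/2$ or $(z_j+a)/2$ in the last row. Each difference is at least $cz$. The gap between two such fronts is affine and nonnegative on $I$, so it is at least $cz\dist(t,\partial I)$. Hence their zones are disjoint for small $c_0$.

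By \eqref{eq:gap} and the first row, each outer front has distance at least $c\min(t,1-t)$ from all other fronts. On the other hand, every zone has half width at most $Cc_0\min(t,1-t)$. For the outer fronts and in the first and last stage, this holds because $|b|\le z_1$. In the remaining stages it holds because $\min(t,1-t)\ge t_1^-$ and $|b||I|\le C$. Finally, all fronts lie in $|y|\le1/2$. For small $c_0$ we have obtained a pattern.
\end{proof}

Outside its window, the cascade with $a=0$ reduces the production of a front by a factor $4$. The number $a_*$ is chosen so that this reduction, applied to the outer fronts, gives exact cancellation.

\begin{lemma}[Intermittent pattern]\label{lem:pattern}
For every $\sigma\in(0,1]$ there are a pattern, with at most $19$ fronts at each time, and a partition of $(0,1)$ into at most $C\log^2(2/\sigma)$ intervals such that the following holds.
\begin{enumerate}[(i)]
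\item The partition and the profile $\pi$ are invariant under $t\mapsto1-t$.
\item Each front is a front over one interval $I$ of the partition, and $|b|^3(|I|+\sigma)\le C$.
\item For each interval $I$ of the partition, either $\pi=0$ on $I$ or $|I|\le C\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from the cascade with parameters $a_*$ and $\sigma$. Its outer fronts contribute $4a_*^3$ to the profile. Its inner fronts contribute $-a_*^3$ outside the window. Apply Lemma~\ref{lem:whitney} to $(0,1)$ with $\kappa=c_0$. Over each period $J$, insert into both outer fronts the cascade with parameters $0$ and $\sigma/|J|$. There are now at most $5+2\cdot7=19$ fronts at each time.

The inserted fronts contribute $a_*^3$, except on a centered subinterval of $J$ of length at most $\sigma$, where their contribution is another constant. Hence $\pi$ is symmetric. It vanishes outside these subintervals, the two end intervals and the original window.

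Partition $(0,1)$ at the endpoints of all periods, at the endpoints of the stages of all cascades used, and at the mirror images of these points. Cut all fronts accordingly. This gives (i), (iii) and the bound on the number of intervals. Property (ii) follows from Lemma~\ref{lem:cascade}(iii), since insertion multiplies half jumps by $(1+a_*)/2\le1$ and lengths of time by $|J|\le1$.
\end{proof}

We call $\sigma$ the \emph{resolution} of this pattern. By (i), it acts on upward and downward jumps with the same timing.

\subsection{The modified pulse}

Let $w^0(y)=1$ for $0<y<1$ and $w^0(y)=-1$ otherwise. This is a stationary weak solution. A \emph{group} is a nonempty set of fronts over a common interval $I$ such that $\sum b^3=0$. Its \emph{strength} is $A=\max|b|$. Its \emph{width} $\ell$ is the supremum of the distances between two of its fronts at equal times.

\begin{proposition}\label{prop:pulse}
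Let $\beta>0$. For all sufficiently small $\sigma>0$ there is a polygonal solution $w$ on $[0,1]\times\R$ with the following properties. It equals $w^0$ for $t\in\{0,1\}$ and wherever $\dist(y,\{0,1\})>1/8$. Its fronts can be partitioned into groups of at most $361$ fronts such that
\begin{equation}\label{eq:sums}
\sum_{\mathrm{groups}}A\,(|I|+\sigma)\le\sigma^{-\beta},\qquad\qquad\sum_{\mathrm{groups}}(A^3\ell)^{1/2}(|I|+\sigma)\le\sigma^{1/2-\beta}.
\end{equation}
\end{proposition}

For the unmodified pulse both sums are of order one. The factor $\sigma^{1/2}$ is the gain from intermittency.

\begin{proof}
Put $k=\lceil2/\beta\rceil$, $n=\sigma^{-1/k}$ and $\Lambda=\log(2/\sigma)$. Take $\sigma$ so small that $1/n\le c_0$. In this proof $\lesssim$ allows constants depending on $k$. We construct \emph{active} groups, which are refined further, and \emph{final} groups, which are kept. An active group of generation $g$ will have at most $19$ fronts and satisfy
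\begin{equation}\label{eq:active}
|I|\le n^{-g},\qquad A^3(|I|+\sigma)\lesssim n^{-g},\qquad\ell\lesssim n^{-g}.
\end{equation}
The two fronts of $w^0$ over $(0,1)$ form the active group of generation $0$. All changes take place in their zones, which have half width at most $1/8$.

Given an active group of generation $g$, apply Lemma~\ref{lem:whitney} to $I$ with $\kappa=1/n$. The restrictions of the group to the two end intervals are declared final. Over each period $J$, insert into every front of the group the pattern of Lemma~\ref{lem:pattern} with resolution $\sigma/|J|$. By symmetry, all these insertions induce the same partition of $J$ and have the same profile. Let $I'$ be an interval of this partition. The new half jumps $b'$ over $I'$ satisfy
\begin{equation}\label{eq:child}
|b'|^3(|I'|+\sigma)\le CA^3|J|\le CA^3|I|/n\lesssim n^{-g-1}.
\end{equation}
Each insertion box has width at most
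\begin{equation}\label{eq:box}
2A|J|=2(A^3|J|)^{1/3}|J|^{2/3}\lesssim n^{-g-1}.
\end{equation}

If the profile vanishes on $I'$, then the fronts over $I'$ in each single box form a group. We declare it active of generation $g+1$. It satisfies \eqref{eq:active} by \eqref{eq:child} and \eqref{eq:box}. Otherwise $|I'|\le C\sigma$. In this case we collect the fronts over $I'$ from all the boxes. There are at most $19^2=361$ of them, and $\sum(b')^3=\pi\sum b^3=0$. We declare this group final.

In generation $k$ we have $|I|\le\sigma$. Then there are no periods, and the process stops. Each active group gives rise to at most $Cn\Lambda^3$ groups. So the number of final groups obtained from generation $g$ is $\lesssim(n\Lambda^3)^{g+1}$. Each of them satisfies \eqref{eq:active} and $|I|+\sigma\lesssim n\sigma$. Since $\sigma\le n^{-g}$, it follows that
\[
A(|I|+\sigma)=\big(A^3(|I|+\sigma)\big)^{1/3}(|I|+\sigma)^{2/3}\lesssim n^{-g},\qquad(A^3\ell)^{1/2}(|I|+\sigma)\lesssim n^{-g}(n\sigma)^{1/2}.
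\]
The two sums in \eqref{eq:sums} are therefore $\lesssim n\Lambda^{3k+3}$ and $\lesssim n^{3/2}\Lambda^{3k+3}\sigma^{1/2}$, respectively. As $n^{3/2}\le\sigma^{-3\beta/4}$, this proves the claim for small $\sigma$.
\end{proof}

\section{Application to estimatable variation neural networks}\label{sec:application}

\subsection{Functions with vanishing cell residuals}

We now hide the entropy production of a train of modified pulses from the mesh.

\begin{proposition}\label{prop:exact}
Let $\beta\in(0,1/4)$ and $x_0\in[1,2]$. For all sufficiently small $h$ there is a Borel function $f$ on $\Omega$ with the following properties, where $\Sigma=\{(t,x)\in\Omega:|x-t-x_0|<h^{\beta/4}\}$.
\begin{enumerate}[(i)]
\item $f=1$ outside $\Sigma$, and $f$ is continuous outside finitely many segments not parallel to an axis.
\item $r_K(f)=e_K(f)=0$ for every cell $K$.
\item $\AVar(f)\le h^{\beta/4}$.
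\item $\|f-u\|_{L^1(\Sigma)}\ge h^{1/3+2\beta}$ for every measurable $u$ satisfying \eqref{eq:oleinik}.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a train of pulses.} Put
\[
\sigma=h^{1/3},\qquad s=\sigma^{1+2\beta},\qquad N=\lfloor1/\sigma\rfloor,\qquad y=x-x_0-(1+s)t .
\]
Extend the solution $w$ of Proposition~\ref{prop:pulse} periodically in time, and define
\[
v(t,x)=1+s\sum_{i=1}^N\Big(1+w\big(t-i\sigma,\ y/s-4i\big)\Big).
\]
The summands have disjoint supports. By scaling and Galilean invariance, $v$ is a polygonal solution on $-1<t<2$. In this time range only the periods $(\nu,\nu+1)$ of $w$ with $\nu\in\{-2,-1,0,1\}$ occur. The first sum in \eqref{eq:sums} gives $|w|\le C\sigma^{-1-\beta}$, so $s|w|\le C\sigma^\beta$. For small $h$ we thus have $3/4\le v\le5/4$, and all fronts have speed at most $1/8$ in the coordinate $y$.

\emph{Step 2: carriers.} A \emph{carrier} consists of a piecewise linear curve $y=\xi(t)$ with $|\xi'|\le1/4$ and $0\le\xi\le(4N+2)s$, a piecewise linear load $q(t)$ with values in $[0,E]$, and a weight $\omega\ge0$. We call $E$ its capacity. We claim that there is a finite family of carriers such that, for $-1<t<2$,
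\begin{enumerate}[(a)]
\item $\partial_tS(v)+\partial_xQ(v)+\sum q'(t)\,\delta_{y=\xi(t)}=0$;
\item each point of a front of $v$ lies on a carrier whose weight is at least the size of the jump;
\item $\sum\big(\omega+\sqrt{E/h}\big)\le C\sigma^\beta$.
\end{enumerate}

Fix a group of $w$ with data $I,A,\ell$ and fronts $\gamma_1<\dots<\gamma_l$. Note that $2\le l\le361$. Since $\sum b_j^3=0$, summation by parts writes its contribution to \eqref{eq:production} as
\[
\sum_{j=1}^{l-1}p_j\,(\delta_{\gamma_j}-\delta_{\gamma_{j+1}}),\qquad|p_j|\le CA^3 .
\]
Fix also $j$ and $\nu$. In pulse $i$ of $v$, the two corresponding fronts exist during $I+\nu+i\sigma$. Their distance is at most $s\ell$, and the $j$th term assigns them the production rates $\pm s^3|p_j|$.

Divide $I$ into equal intervals of length $\theta\le16s\ell$, with either $\theta=|I|$ or $\theta\ge8s\ell$. A \emph{job} is one of these intervals in one of the pulses. Put $M=\lceil2|I|/\sigma\rceil$. Sort the jobs into at most $2M$ classes, according to $i$ modulo $M$ and to the parity of the position of the interval in $I$. For two consecutive jobs of a class, compare the positions of the fronts at the end of the first and at the beginning of the second.
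\begin{itemize}
\item If the jobs belong to the same pulse, the time between them is $\theta$. The positions differ by at most $s\ell+\theta/8\le\theta/4$.
\item Otherwise they belong to pulses $i$ and $i+M$, and the time between them is at least $M\sigma-|I|\ge M\sigma/2$. The positions differ by at most $(4M+2)s\le M\sigma/8$.
\end{itemize}
In both cases a carrier can travel from either front of the first job to either front of the second.

Give each class two carriers of capacity $E=s^3|p_j|\theta\le Cs^4A^3\ell$ and weight $\omega=2sA$. Initially one is full and the other is empty. During a job, the full one follows the front with rate $s^3|p_j|$ and unloads at this rate. The empty one follows the other front and loads at the same rate. At the end of the job, again one is full and one is empty. Between jobs they move linearly to their next positions with constant load. Before the first and after the last job, $\xi$ and $q$ are constant. If $p_j=0$, they follow the two fronts with zero load.

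Doing this for all groups and all $j,\nu$ gives (a) and (b). Each group has at most $C(|I|+\sigma)/\sigma$ carriers. Hence \eqref{eq:sums} gives
\[
\sum\omega\le C\frac s\sigma\,\sigma^{-\beta}=C\sigma^\beta,\qquad\sum\sqrt{E/h}\le C\frac{s^2}{\sigma h^{1/2}}\,\sigma^{1/2-\beta}=C\sigma^{3\beta},
\]
which is (c).

\emph{Step 3: storing the loads on the faces.} In the coordinate $x$, all carriers have speeds in $[1/2,3/2]$. After an arbitrarily small translation of the whole construction in $x$, no carrier passes through a mesh node. For a face $\Gamma$ of the mesh, let $q_\Gamma\ge0$ be the sum of the loads of the carriers crossing $\Gamma$, each taken at its crossing time. Carriers enter a cell through its bottom or left face and leave through its top or right face. Integrating (a) over a cell $K$ therefore gives
\begin{equation}\label{eq:balance}
r_K(v)=0,\qquad e_K(v)+q_{\rm top}+q_{\rm right}-q_{\rm bottom}-q_{\rm left}=0 .
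\end{equation}

Fix an odd Lipschitz function $\zeta\colon\R^2\to[-1,1]$, supported in the disk of radius $1/4$, which does not vanish identically on either axis. For a face $\Gamma$ with midpoint $z_\Gamma$ put $\zeta_\Gamma(z)=\pm\zeta((z-z_\Gamma)/h)$, with the sign chosen so that $\int_\Gamma v\zeta_\Gamma\ge0$. These functions have disjoint supports, and $\zeta_\Gamma$ vanishes on all other faces. On the support of $\zeta_\Gamma$ define
\[
f=\begin{cases}v+a_\Gamma\zeta_\Gamma&\text{if $t$ is constant on }\Gamma,\\[1mm](v^2+2a_\Gamma\zeta_\Gamma)^{1/2}&\text{if $x$ is constant on }\Gamma,\end{cases}
\]
with $a_\Gamma\in[0,1/8]$ to be chosen. Elsewhere put $f=v$.

Since $\int_\Gamma\zeta_\Gamma=0$, the mass flux through $\Gamma$, which is $\int_\Gamma f$ or $\int_\Gamma F(f)$, does not depend on $a_\Gamma$. The entropy flux is $\int_\Gamma S(f)$ or $\int_\Gamma Q(f)$. As a function of $a_\Gamma$, it has in both cases the derivative $\int_\Gamma v\zeta_\Gamma\ge0$ at zero, and its second derivative is at least $ch$. By (c), $q_\Gamma/h$ is small. So we can choose $a_\Gamma$ such that the entropy flux increases by exactly $q_\Gamma$, and
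\begin{equation}\label{eq:amplitude}
a_\Gamma\le C\sqrt{q_\Gamma/h}\le C\sum_{\text{carriers crossing }\Gamma}\sqrt{E/h}.
\end{equation}
Now \eqref{eq:balance} gives (ii). All pulses and carriers lie in $|x-t-x_0|\le C\sigma^{2\beta}$, which gives (i).

\emph{Step 4: the variation.} We take $v$ to be right continuous in $x$. Join the points of a chain by a polygonal path. Along this path $t$ does not increase and $x$ does not decrease, so it meets each carrier at most once. To estimate the variation of $v$, translate the path slightly to the right and then by a much smaller generic vector. The values of $v$ at the points of the chain do not change, and the path now avoids the endpoints of all fronts. By (b), we obtain $\AVar(v)\le\sum\omega$.

The variation of $\zeta_\Gamma$ along such a path is at most $C$, and it is zero unless the path meets the support of $\zeta_\Gamma$. Because carriers have speeds in $[1/2,3/2]$, the points of the path within distance $h$ of a given carrier form a set of diameter at most $Ch$. So each carrier crosses at most $C$ of the faces that matter. Finally, $f=((v+f_1)^2+2f_2)^{1/2}$, where $f_1$ and $f_2$ are the sums of $a_\Gamma\zeta_\Gamma$ over the two kinds of faces. This is a Lipschitz function of $(v,f_1,f_2)$ in the relevant range. Thus \eqref{eq:amplitude} and (c) give
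\[
\AVar(f)\le C\sum\big(\omega+\sqrt{E/h}\big)\le Ch^{\beta/3},
\]
which proves (iii).

\emph{Step 5: the error.} Let $t\in[1/2,1]$, let $x$ be such that $y/s-4i\in(-1/4,-1/8)$, and put $x'=x+3s/8$. Then $v(t,x')-v(t,x)=2s$, whereas $u(t,x')-u(t,x)\le3s/4$. Hence
\[
|v-u|(t,x)+|v-u|(t,x')\ge s .
\]
Integrating and summing over $i$ gives $\|v-u\|_{L^1(\Sigma)}\ge Ns^2/16\ge ch^{(1+4\beta)/3}$. Each carrier crosses at most $C/h$ faces, so \eqref{eq:amplitude} and (c) give $\|f-v\|_{L^1(\Omega)}\le Ch$. This proves (iv) for small $h$.
\end{proof}

\subsection{Existence of slowly converging minimizing sequences}

\begin{theorem}[Slow convergence]\label{thm:slow}
Let $R>0$, and consider the loss \eqref{eq:loss} for the Burgers equation with the square entropy.
\begin{enumerate}[(i)]
\item Let $\alpha>1/3$. For every sufficiently small $h$ there is a datum $u_0$, with $1/2\le u_0\le3/2$ and $\TV(u_0)\le R$, such that for every $\varepsilon>0$ some EVNN $\eta$ with three hidden layers satisfies
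\[
\EMVar(\eta)\le R,\qquad\loss_h(\eta)\le\varepsilon,\qquad\|\eta-u\|_{L^1(\Omega)}\ge h^\alpha .
\]
\item There are a single datum $u_0$ with the same bounds and mesh sizes $h_n\to0$ such that, for every $n\ge1$ and every $\varepsilon>0$, some EVNN $\eta$ with three hidden layers satisfies
\[
\EMVar(\eta)\le R,\qquad\loss_{h_n}(\eta)\le\varepsilon,\qquad\|\eta-u\|_{L^1(\Omega)}\ge h_n^{1/3+1/n}.
\]
Moreover, the entropy solution $u$ has a representative of bounded M-variation.
\end{enumerate}
\end{theorem}

\begin{remark}
By the last assertion, the solution in (ii) also satisfies the regularity assumption under which \cite[Theorem 4.6]{LS} provides minimizing sequences. That assumption therefore does not restore a better rate.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
For (i), choose $\beta\in(0,1/4)$ with $1/3+2\beta<\alpha$. Take $f$ from Proposition~\ref{prop:exact} and set $u_0=f(0,\cdot)$. Then $\res_h(f)=0$, and Lemma~\ref{lem:network} gives the networks.

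For (ii), apply Proposition~\ref{prop:exact} with $\beta_n=1/(5n)$ and $x_n=1+2^{-n}$. Choose $h_n$ so small that
\[
d_n:=h_n^{\beta_n/4}\le2^{-n-4}\min(R,1),
\]
and call the resulting function $f_n$. The strips $\{|x-t-x_n|\le2d_n\}$ are pairwise disjoint and do not meet the lateral boundary of $\Omega$. Define
\[
u_0=1+\sum_{n\ge1}\big(f_n(0,\cdot)-1\big).
\]
The $n$th summand has variation at most $d_n$, so $u_0$ satisfies the stated bounds.

Fix $n$. We treat the other summands by front tracking \cite{DafermosFT}, see also \cite[Chapter 2]{HR}. For a step function with values in $1+\rho\mathbb Z$, this method solves the conservation law whose flux interpolates $F$ linearly at these values. The result is a polygonal solution of the Burgers equation. It stays within the range of its datum, all its upward jumps have size $\rho$, and each interaction is resolved by a monotone Riemann solution. For $\rho\to0$ and data converging in $L^1$ with bounded variation, it converges in $L^1$ to the entropy solution.

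Keep finitely many summands with index $l\ne n$. Approximate each by a step function with values in $\rho\mathbb Z$, support in $|x-x_l|\le d_l$ and variation at most $2d_l$. Let $u^\rho$ be the front tracking solution whose datum is $1$ plus the sum of these step functions. Its $l$th part has speeds in $[1-d_l,1+d_l]$ and so stays in the $l$th strip. By \eqref{eq:production}, its total positive entropy production is at most $C\rho^2$.

Split each front of $u^\rho$ into jumps of size $\rho$. Interactions create no new such jumps. Hence the fronts are covered, with multiplicity, by at most $\sum_{l\neq n}2d_l/\rho$ curves of positive speed. The path of a chain meets each curve at most once, so $\AVar(u^\rho)\le\sum_{l\ne n}2d_l$.

Now put $f=f_n+u^\rho-1$. Then $\AVar(f)\le R$, and $f=f_n$ on the $n$th strip. The functions $f_n-1$ and $u^\rho-1$ have disjoint supports, so
\[
r_K(f)=r_K(f_n)+r_K(u^\rho)=0,\qquad e_K(f)=e_K(f_n)+e_K(u^\rho)=e_K(u^\rho).
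\]
Therefore $\res_{h_n}(f)\le C\rho^2+\|f(0,\cdot)-u_0\|_{L^1}$, which can be made arbitrarily small. Proposition~\ref{prop:exact}(iv) gives $\|f-u\|_{L^1(\Omega)}\ge h_n^{1/3+2/(5n)}$. Lemma~\ref{lem:network} now provides the networks.

Finally, apply front tracking without omitting an index. This gives approximations of $u$ with $\AVar\le R$. Their monotone parts from the proof of Lemma~\ref{lem:network} are bounded in $L^\infty$ and in $BV$, so a subsequence converges almost everywhere. The pointwise upper limits of the two parts are monotone, and their difference is a representative of $u$.
\end{proof}

\subsection{A convergence rate for minimizing sequences}

In the other direction, the loss does control the error at an algebraic rate. As in \cite{Panov,DOW,LO}, we pass to the Hamilton--Jacobi equation and test with a function of the potential. The quartic term below is the one exploited in \cite{DOW}. We use it to obtain an approximate form of \eqref{eq:oleinik}, and then conclude in the manner of Nessyahu and Tadmor \cite{NT}.

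\begin{theorem}[Error estimate]\label{thm:rate}
Let $u_0\in BV$ and $R>0$, and consider the loss \eqref{eq:loss} for the Burgers equation with the square entropy. There is a constant $C$, depending only on $R$, $\|u_0\|_\infty$ and $\TV(u_0)$, such that every EVNN $\eta$ with $\lambda:=h+\loss_h(\eta)\le1/4$ satisfies
\[
\|\eta-u\|_{L^1(\Omega)}\le C\lambda^{1/4}|\log\lambda|^{1/2}.
\]
\end{theorem}

\begin{proof}
Constants in this proof may depend on the quantities listed in the theorem. Put $\epsilon=\lambda^{1/2}$. Integrals in $x$ without limits are over one period.

Since $\EMVar(\eta)\le R+1$, the variation of $\eta$ on every line parallel to an axis is at most $R+1$. Together with the initial term of the loss, this gives $\|\eta\|_\infty+\|\nabla\eta\|_{L^1(\Omega)}\le C$. Let $\tau$ be a mesh time, and let $\varphi$ be Lipschitz, periodic in $x$ and zero at $t=0$. Integrate by parts, and on each cell compare $\varphi$ with its minimum over the cell. This gives
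\begin{align}
\Big|\int(\eta\varphi)(\tau)\dd x-\int_0^\tau\!\!\int\eta\varphi_t+F(\eta)\varphi_x\dd x\dd t\Big|&\le C\lambda\|\varphi\|_{W^{1,\infty}},\label{eq:weak1}\\
\int(S(\eta)\varphi)(\tau)\dd x-\int_0^\tau\!\!\int S(\eta)\varphi_t+Q(\eta)\varphi_x\dd x\dd t&\le C\lambda\|\varphi\|_{W^{1,\infty}}\qquad\text{if }\varphi\ge0.\label{eq:weak2}
\end{align}

\emph{Step 1: a potential.} Choose mesh times $0=\tau_0<\tau_1<\dots$, ending at $1$, with gaps in $[\lambda,4\lambda]$. For $x\in[0,4]$ put
\[
H(\tau_k,x)=\int_0^x\eta(\tau_k,y)\dd y-\int_0^{\tau_k}F(\eta(t,0))\dd t-\frac x4\int\big(\eta(\tau_k,y)-u_0(y)\big)\dd y .
\]
Interpolate linearly in $t$, and extend by $H(t,x+4)=H(t,x)+\int u_0$. The functions $v=H_x$ and $G=H_t+v^2/2$ are periodic. We claim that
\begin{equation}\label{eq:potential}
\|\nabla H\|_\infty+\sup_t\TV(v(t))+\sum_k\|v(\tau_k)-v(\tau_{k-1})\|_{L^1}\le C,\qquad\|v-\eta\|_{L^1(\Omega)}+\|G\|_{L^1(\Omega)}\le C\lambda .
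\end{equation}

Let $r=\eta_t+F(\eta)_x$, and let $\varrho_k(x)$ be the integral of $r$ over $[\tau_{k-1},\tau_k]\times[0,x]$. With $m_k=\int(\eta(\tau_k)-\eta(\tau_{k-1}))\dd x$ we have
\begin{equation}\label{eq:increment}
H(\tau_k,x)-H(\tau_{k-1},x)+\int_{\tau_{k-1}}^{\tau_k}F(\eta(t,x))\dd t=\varrho_k(x)-\frac x4m_k .
\end{equation}
The cell terms and the boundary term of the loss give $\sum|m_k|\le C\lambda$. Let $x'$ be the last mesh point with $x'\le x$. Then $|\varrho_k(x')|$ is at most the sum of $|r_K(\eta)|$ over the $k$th time slab. The difference $|\varrho_k(x)-\varrho_k(x')|$ is at most $C\lambda$ by the divergence theorem. It is also at most the integral of $|r|$ over the column of that slab containing $x$. Hence $|\varrho_k|\le C\lambda$ and $\sum_k\|\varrho_k\|_{L^1}\le C\lambda$. Furthermore, $v(\tau_k)-\eta(\tau_k)$ is a constant of size at most $C\lambda$. Now \eqref{eq:potential} follows from \eqref{eq:increment} and $\|\eta_t\|_{L^1}\le C$. It also follows that \eqref{eq:weak1} and \eqref{eq:weak2} hold for $v$ in place of $\eta$ when $\tau=\tau_k$.

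Let $\bar H$ be the average of $H$ over $x$-intervals of length $\epsilon$. Then $|\bar H-H|\le C\epsilon$, and Jensen's inequality gives $\bar H_t+\bar H_x^2/2\le\|G(t)\|_{L^1}/\epsilon$. Integrating along a segment, we obtain
\begin{equation}\label{eq:sub}
H(t',x')-H(t,x)\le\frac{(x'-x)^2}{2(t'-t)}+C\epsilon\qquad\text{for }t<t' .
\end{equation}

\emph{Step 2: an approximate Oleinik inequality.} Fix $\tau=\tau_k>0$. Define $\hat H$ by requiring that $\hat H(x)-x^2/(2\tau)$ is the least concave majorant of $H(\tau,x)-x^2/(2\tau)$ on $\R$. The function $\hat v_k=\hat H'$ is periodic and satisfies $\partial_x\hat v_k\le1/\tau$. We show that
\begin{equation}\label{eq:approxOleinik}
\|v(\tau_k)-\hat v_k\|_{L^2}^2\le C\epsilon .
\end{equation}

The function $\chi=\hat H-H(\tau,\cdot)\ge0$ is periodic and vanishes somewhere. On each component $(a,b)$ of $\{\chi>0\}$ we have $\hat H=P(\tau,\cdot)$, where
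\[
P(t,x)=P_0+\frac{(x-y)^2}{2t}
\]
for suitable constants $P_0$ and $y$. By concavity, $y$ is nondecreasing from one component to the next. So the open triangles with vertices $(0,y)$, $(\tau,a)$, $(\tau,b)$ are pairwise disjoint. The function $P(\tau,\cdot)$ touches $H(\tau,\cdot)$ from above at $a$ and $b$. Therefore $U=P_x=(x-y)/t$ satisfies $|U|\le\|v\|_\infty$ in the triangle.

On the two lateral sides of the triangle, \eqref{eq:sub} gives $P-H\le C\epsilon$. The triangle has width at most $Ct$ at time $t$. Hence there is a constant $C_1$ such that $P-H\le C_1\epsilon$ both on these sides and at all points of the triangle with $t\le\epsilon$. Put
\[
\psi(z)=\min\{1,(z-C_1\epsilon)_+/\epsilon\}.
\]
Let $\varphi=\psi(P-H)$ in each triangle and $\varphi=0$ elsewhere. The functions $U^j\varphi$, $j=0,\dots,3$, are periodic, vanish for $t\le\epsilon$, and have $W^{1,\infty}$ norm at most $C/\epsilon$.

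Use \eqref{eq:weak2} for $v$ with the test function $\varphi$, and \eqref{eq:weak1} for $v$ with the test function $U\varphi$. Combine them with the identity $\int(U^2\varphi/2)(\tau)\dd x=\iint(U^2\varphi/2)_t+(U^3\varphi/6)_x$. Since $U_t+UU_x=0$, the result is
\[
\int\Big(\varphi\frac{(v-U)^2}2\Big)(\tau)\dd x\le\int_0^\tau\!\!\int(v-U)^2\Big(\frac{\varphi_t}2+\frac{2v+U}6\varphi_x-\frac{U_x}2\varphi\Big)\dd x\dd t+C\frac\lambda\epsilon .
\]
In the triangles, $\varphi_t=\psi'\cdot\big((v^2-U^2)/2-G\big)$, $\varphi_x=\psi'\cdot(U-v)$ and $U_x=1/t$. So the integrand equals
\[
-\psi'\,\frac{(v-U)^4}{12}-\psi'\,G\,\frac{(v-U)^2}2-\varphi\frac{(v-U)^2}{2t}\le\frac C\epsilon|G| .
\]
This proves $\int\psi(\chi)(\chi')^2\dd x\le C\epsilon$.

For the remaining part let $\Theta(z)=\int_0^z(1-\psi)$, so that $0\le\Theta(\chi)\le C\epsilon$. On $\{\chi>0\}$ we have $-\chi''=\partial_xv(\tau)-1/\tau$ as measures. Hence
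\[
\int(1-\psi(\chi))(\chi')^2\dd x=-\int\Theta(\chi)\dd\chi'\le C\epsilon\,\TV(v(\tau))\le C\epsilon .
\]
As $\chi'=\hat v_k-v(\tau_k)$, we obtain \eqref{eq:approxOleinik}.

\emph{Step 3: stability.} Let $\Phi$ be the potential of $u$, with $\Phi_x=u$, $\Phi_t=-u^2/2$ and $\Phi(0,0)=0$. The function $Z=\Phi-H$ is periodic and Lipschitz. Put $D(t)=\|Z(t)\|_{L^1}$, so that $D(0)\le C\lambda$. Comparing $Z_x$ with its averages over intervals of length $\rho$ gives $\|Z_x(t)\|_{L^1}\le2D(t)/\rho+\rho\TV(Z_x(t))$ for all $\rho>0$. Thus
\begin{equation}\label{eq:interpolation}
\|u(t)-v(t)\|_{L^1}\le CD(t)^{1/2}.
\end{equation}
For any function $b(t,x)$ we have almost everywhere
\begin{equation}\label{eq:transport}
Z_t+bZ_x=\tfrac12(v-b)^2-\tfrac12(u-b)^2-G .
\end{equation}
With $b=0$, \eqref{eq:interpolation} shows that $D^*=\max_{t\le\epsilon}D(t)$ satisfies $D^*\le C\lambda+C\epsilon\sqrt{D^*}$. Hence $D^*\le C\lambda$.

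For $t\in(\tau_{k-1},\tau_k]$, use \eqref{eq:transport} with $b=\hat v_k$ on $\{Z>0\}$ and with $b=u$ on $\{Z<0\}$. This gives
\[
\partial_tZ_++\hat v_k\,\partial_xZ_+\le\tfrac12(v-\hat v_k)^2+|G|,\qquad\partial_tZ_-+u\,\partial_xZ_-\le|G| .
\]
Integrate in $x$, and use $\partial_x\hat v_k\le1/t$, $\partial_xu\le1/t$ and \eqref{eq:approxOleinik}. We obtain
\[
D'\le\frac Dt+C\epsilon+B(t),\qquad B(t)=2\|G(t)\|_{L^1}+C\|v(\tau_k)-v(\tau_{k-1})\|_{L^1}.
\]
By \eqref{eq:potential}, $\int_0^1B\dd t\le C\lambda$. Integrating the resulting inequality for $D/t$ from $\epsilon$ gives
\[
D(t)\le\frac{D(\epsilon)}\epsilon+C\epsilon|\log\epsilon|+C\frac\lambda\epsilon\le C\epsilon|\log\epsilon|\qquad\text{for }\epsilon\le t\le1 .
\]
The theorem follows from \eqref{eq:interpolation} and \eqref{eq:potential}.
\end{proof}

\begin{remark}\label{rem:tolerance}
In \cite{LS} a tolerance $\varepsilon_{\rm ent}$ is subtracted from each $e_K$, and the integrals are computed by quadrature with a tolerance $\mathcal E_{\rm int}$. The first change can only lower the loss \eqref{eq:loss}, by at most $4\varepsilon_{\rm ent}h^{-2}$. The second changes it by at most $C\mathcal E_{\rm int}h^{-2}$. Hence the networks of Theorem~\ref{thm:slow} have a computed loss of at most $\varepsilon+C\mathcal E_{\rm int}h^{-2}$, and more accurate quadrature does not exclude them. Theorem~\ref{thm:rate} holds for the computed cellwise loss once $C(\varepsilon_{\rm ent}+\mathcal E_{\rm int})h^{-2}$ is added to $\lambda$.
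\end{remark}

\begin{remark}
Let $\alpha^*$ be the supremum of all $\alpha$ such that, for every $u_0\in BV$ and $R>0$, there is a constant $C$ with $\|\eta-u\|_{L^1(\Omega)}\le Ch^\alpha$ whenever $\loss_h(\eta)\le h$. Theorems~\ref{thm:slow} and \ref{thm:rate} give
\[
\frac14\le\alpha^*\le\frac13 .
\]
The same bounds hold if the admissible loss $h$ is replaced by any smaller positive function of $h$. We do not know the value of $\alpha^*$. The datum of Theorem~\ref{thm:slow}(ii) oscillates on infinitely many scales, and our example does not exclude a better rate for a fixed piecewise smooth solution.
\end{remark}

\end{document}
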